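\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assm}[theorem]{Assumption}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\diam}{\operatorname{diam}}

\title{Umbrella sampling with collective variables:\\
A short proof of the relative error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

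\begin{abstract}
Lee, Santana-Gijzen and Weare showed that the eigenvector method for umbrella
sampling (EMUS) achieves small relative error when the target measure satisfies
a log-Sobolev inequality on the fibers of a low-dimensional collective variable.
We give a short proof of their theorem, keeping Gaussian windows and reflected
Langevin sampling. One change of variables compares the mass of a window with
the mass near an arbitrary point. This comparison controls the overlap matrix,
log-Lipschitz observables and indicators of convex sets at once. It also
improves the bounds. For indicators, the number of samples per window is
proportional to $\epsilon^{-2}$, and the windows need not be refined as the
tolerance $\epsilon$ decreases.
\end{abstract}

\tableofcontents

\section{Introduction}

Many computations in statistics and molecular simulation come down to an average
\[
\pi[g]=\int_{\R^D}g(x)\,\pi(dx),\qquad \pi\propto e^{-V},
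\]
with $D$ large. Plain Markov chain Monte Carlo is inefficient when $\pi$ has
several modes, or when $g$ is supported on a rare event. Suppose, however, that
we know a \emph{collective variable} (CV) $\theta:\R^D\to\R^d$, with $d$ small,
such that $\pi$ mixes quickly once $\theta$ is held fixed. Lee, Santana-Gijzen
and Weare \cite[Theorem 1.6]{LSW} proved that umbrella sampling then estimates
$\pi[g]$ to small relative error, at a cost that is exponential only in $d$ and
does not involve the size of $\pi[g]$. The purpose of this paper is to simplify
the proof of that theorem. We first place it among earlier results and say which
ideas we borrow.

\paragraph{Umbrella sampling.}
The method of Torrie and Valleau \cite{TV} samples several biased versions of
$\pi$, called windows, and recombines them. EMUS \cite{TVWD} obtains the weights
of the windows as the stationary vector of an overlap matrix. Its asymptotic
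variance is studied in \cite{TVWD,DTVW,PSW}, and finite-sample bounds for related
estimators of normalizing constants appear in \cite{Mic}. When the overlap graph
is a path, the EMUS weights are telescoping products of bridge sampling ratios
\cite{MW}; see \cite[Section 2.4]{PSW}. We use the same telescoping on a tree.
A telescoping estimator is also mentioned in \cite[Section 3.3]{LSW}.

\paragraph{Relative error guarantees.}
The proof in \cite{LSW} compares the fluctuation in each window with the mean in
that window. For log-Lipschitz $g$, it uses Herbst's argument and a fine, padded
lattice on which the sum of the windows is almost constant. For an indicator,
the comparison fails in windows far from the event, and two more arguments are
needed: a log-Lipschitz majorant for the upper bound, and a selection of good
windows and an erosion of the event for the lower bound. We instead compare the
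weighted contribution of each window with the \emph{whole} integral, which makes
all of these steps unnecessary. From \cite{LSW} we retain the separation of
weight, sampling, bias and truncation errors, the use of fourth moments for
inexact samples, and the device of contracting a convex set towards one of its
points.

\paragraph{Two-scale inequalities.}
Mixing within a window is deduced in \cite{LSW} from the two-scale log-Sobolev
criterion of Leli\`evre \cite{Lel}, which extends \cite{GOVW}. A Poincar\'e
inequality is enough, and we prove one directly by the variance version of their
argument.

\subsection{Problem Statement \& Assumptions}

We work in the setting of \cite{LSW}. The functions $V$ and $\theta$ are smooth,
$\cA\subset\R^d$ is bounded and convex, and $\Omega=\theta^{-1}(\cA)$. Write
$\mu=\theta_\#\pi$ for the law of the CV and for its density, $\pi_z$ for the
conditional measure on the fiber $\theta^{-1}(z)$, and
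\[
I(f)=\int_\Omega f\,d\pi .
\]
A function on $\R^d$ and its composition with $\theta$ are denoted by the same
letter. Put $J=\nabla\theta\in\R^{d\times D}$ and $\Gamma=JJ^{\mathsf T}$, and let
$P$ be the orthogonal projection onto $\ker J$.

\begin{assm}[Truncation]\label{a:trunc}
$I(1)\ge1-\delta_\pi$ and $I(g)\ge(1-\delta_g)\pi[g]$.
\end{assm}

\begin{assm}[Marginal]\label{a:marg}
$\mu=e^{-A}$, where $\|\nabla^2A\|_{\rm op}\le\ell$ on $\R^d$ and
$|\nabla A|\le G$ on $\cA$.
\end{assm}

\begin{assm}[CV map]\label{a:cv}
On $\Omega$ we have $\lambda_{\min}(\Gamma)\ge m_\theta>0$ and
$\|\nabla\Phi\,P\|_{\rm op}\le\Lambda$. Here the local mean force $\Phi$ has
components $\Phi_\alpha=v_\alpha\cdot\nabla V-\operatorname{div}v_\alpha$, where
$v_1,\dots,v_d$ are the columns of $J^{\mathsf T}\Gamma^{-1}$.
\end{assm}

\begin{assm}[Fibers]\label{a:lsi}
There is a constant $C=C_{LS}^{(\theta)}$ such that
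$\Ent_{\pi_z}(f^2)\le2C\,\pi_z[|P\nabla f|^2]$ for all $z\in\cA$, whenever the
right side is finite.
\end{assm}

\begin{assm}[Observable]\label{a:g}
The observable $g$ is a function of $\theta$, of one of two kinds:
\begin{enumerate}
\item $\log g$ is $L_g$-Lipschitz;
\item $g=\mathbf 1_E$, where $E$ is convex and
$B(z_0,\rho)\subseteq E\subseteq B(z_0,R)$ with $0<\rho<R$. We write
$\kappa=R/\rho$.
\end{enumerate}
\end{assm}

To treat both kinds together, set
\[
(\lambda,M)=(L_g,\,1)\quad\text{in case 1},\qquad
(\lambda,M)=\Big(\frac{\sqrt d}{\rho},\,\frac{\kappa^d}{1-\delta_g}\Big)
\quad\text{in case 2}.
\]
The construction has a single length scale $h$, defined by
\begin{equation}\label{e:h}
H_\theta=\frac1{m_\theta C}+\Lambda^2C,\qquad
\frac1{h^2}=\ell+G^2+\lambda^2+H_\theta,\qquad
K=1+\frac{\diam(\cA)}h .
\end{equation}

\subsection{Algorithm}\label{s:alg}

\paragraph{Windows and graph.}
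Among the closed cubes $y+[-h/2,h/2]^d$ with $y\in h\Z^d$, keep those that meet
$\cA$. Call their centers $y_1,\dots,y_L$, so that
$L\le(2+\diam(\cA)/h)^d\le(2K)^d$. Define
\[
\psi_k(z)=e^{-|z-y_k|^2/h^2},\qquad S=\sum_{k=1}^L\psi_k,\qquad
Z_k=I(\psi_k),\qquad \pi_k=\frac{\mathbf 1_\Omega\,\psi_k\,\pi}{Z_k},
\]
and write $f^*=f/S$. Two windows are \emph{adjacent} if their cubes intersect.
Finitely many closed cubes cover the connected set $\cA$, and each meets it, so
the adjacency graph is connected. Let $\cG$ be any spanning tree of this graph,
with a loop added at each vertex. By an edge we always mean a non-loop edge.

\paragraph{Samples.}
For each $k$, take the endpoints of $N$ independent runs of reflected Langevin
dynamics for $\pi_k$, each of duration $T$ and started from a law $\mu_{k,0}$.
This is the $\pi_k$-reversible diffusion whose Dirichlet form is the closure of
$f\mapsto\pi_k[|\nabla f|^2]$ on restrictions of functions in $C_c^\infty(\R^D)$.
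Let $\tilde\pi_k$ be the law of an endpoint, and let $\bar\pi_k$ be the empirical
measure of the $N$ endpoints.

\paragraph{Estimator.}
We use \cite[Algorithm 1]{LSW} unchanged. The exact and empirical overlaps are
\[
F_{ij}=\pi_i[\psi_j^*],\qquad \bar F_{ij}=\bar\pi_i[\psi_j^*].
\]
Form the stochastic matrix $\bar F^0$ by moving each entry $\bar F_{ij}$ with
$(i,j)\notin\cG$ to the diagonal of its row. It is irreducible, since the windows
are positive. With $\bar w$ its stationary vector, return
\[
\bar\pi[g]=\frac{\sum_k\bar w_k\,\bar\pi_k[g^*]}{\sum_k\bar w_k\,\bar\pi_k[1^*]}.
\]

\subsection{Main theorem}

\begin{theorem}\label{t:main}
There is a universal constant $c$ with the following property. Let Assumptions
\ref{a:trunc}--\ref{a:g} hold, let $\epsilon>0$ and $0<\delta<1$, and suppose that
$\max\{\delta_\pi,\delta_g\}\le1-e^{-\epsilon/4}$ and
$\chi^2(\mu_{k,0}\|\pi_k)\le B$ for all $k$. If
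\begin{equation}\label{e:params}
N\ge\frac n\delta\quad\text{and}\quad T\ge C\log(Bn),\qquad\text{where}\quad
n=\frac{e^{cd}K^{2d}M^2}{\min\{\epsilon,1\}^2},
\end{equation}
then with probability at least $1-\delta$,
\[
\big|\log\bar\pi[g]-\log\pi[g]\big|\le\epsilon .
\]
The diffusions run for a total time $LNT$, with $L\le(2K)^d$. Moreover, in
\eqref{e:h} one may always take $G\le\ell\diam(\cA)+\sqrt{\ell\epsilon/2}$.
\end{theorem}

In particular, we may take $N=\lceil n/\delta\rceil$ and $T=C\log(BN)$, or $T=0$
if this is negative. For $\epsilon\le1$ we have $(1-\delta_g)^{-1}\le2$, and the
two cases give
\[
N=\frac{e^{O(d)}}{\epsilon^2\delta}
\operatorname{poly}\big(\diam(\cA),\ell,H_\theta,L_g\big)^d,\qquad
N=\frac{e^{\widetilde O(d)}}{\epsilon^2\delta}
\operatorname{poly}\big(\diam(\cA),\ell,H_\theta,\kappa,\rho^{-1}\big)^d .
\]
These imply the two assertions of \cite[Theorem 1.6]{LSW}. As in the explicit
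form of that theorem \cite[Section 8]{LSW}, the constants $m_\theta,\Lambda,C$
enter $N$ through $H_\theta$, which is at most $m_\theta^{-1}+\Lambda^2C$ when
$C\ge1$.

\paragraph{Comparison of the bounds.}
For log-Lipschitz $g$, our $K$ is at most the parameter $K_{LL}$ of
\cite[Section 8]{LSW}, and the factor $e^{\widetilde O(d^3)}K_{LL}^{3d}$ in $N$
becomes $e^{O(d)}K^{2d}$. For indicators, the power of $1/\epsilon$ no longer
grows with $d$. The proof does not require $E\subseteq\cA$; when this inclusion
holds, one can take $\delta_g=0$. Remarks \ref{r:graph} and \ref{r:fiber} extend
the theorem to graphs with cycles and to observables that vary along the fibers.

\section{Proof overview}

Throughout, $a\lesssim b$ means $a\le e^{c'd}\,b$ for a universal constant $c'$.

\paragraph{Error decomposition.}
On a tree, the weights are determined by detailed balance. The log-error of EMUS
is therefore controlled by the sum of the errors of fewer than $4L$ normalized
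sample averages. Section \ref{s:error} bounds this sum with one application of
Chebyshev's inequality, given fourth moments.

\paragraph{CV space quantities.}
Section \ref{s:cv} introduces a smoothed mass $q(z)$ of the $h$-neighborhood of
$z$ in $\cA$, and proves the key inequality
\[
Z_k\,\psi_k(z)^{1/3}\lesssim q(z).
\]
Thus a window may be much heavier than the neighborhood of $z$, but only if it
is correspondingly small at $z$. The lower bound on adjacent overlaps follows
at once.

\paragraph{Observables.}
Both kinds of observable satisfy $g(z)q(z)\lesssim M\,I(g)$: the neighborhood of
one point cannot contribute much more than the whole integral. Section
\ref{s:obs} combines this with the key inequality to bound the fourth moments.

\paragraph{Sampling.}
Section \ref{s:mix} shows that every $\pi_k$ has Poincar\'e constant at most
$2C$. Three textbook facts about Poincar\'e inequalities, stated there, are the
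only results the proof quotes.

\section{Relative Error of the EMUS Estimator}\label{s:error}

The estimator is built from the averages $\bar\pi_k[\varphi]$, where
$(k,\varphi)$ ranges over the following \emph{test pairs}:
\begin{align}
&\big(i,\ \psi_j^*/F_{ij}\big)
&&\text{for both orientations $(i,j)$ of each edge of $\cG$},\label{e:test1}\\
&\big(k,\ Z_kf^*/I(f)\big)
&&\text{for $1\le k\le L$ and $f\in\{g,1\}$}.\label{e:test2}
\end{align}
There are fewer than $4L$ of them.

\begin{proposition}[Error decomposition]\label{p:error}
Let $Q\ge1$, $0<\eta\le1$ and $n\ge(20LQ/\eta)^2$. Suppose that
$\|\varphi\|_{L^4(\pi_k)}\le Q$ for every test pair, that
$\chi^2(\tilde\pi_k\|\pi_k)\le1/n$ for every $k$, and that $N\ge n/\delta$. Then
with probability at least $1-\delta$,
\[
\Big|\log\bar\pi[g]-\log\frac{I(g)}{I(1)}\Big|\le\eta .
\]
\end{proposition}

\begin{proof}
Let $W=\sum|\bar\pi_k[\varphi]-\pi_k[\varphi]|$, summed over the test pairs.

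\emph{Step 1: $W\le\eta/2$ with probability at least $1-\delta$.}
By Cauchy--Schwarz in $L^2(\pi_k)$,
\[
|\tilde\pi_k[\varphi]-\pi_k[\varphi]|\le\frac Q{\sqrt n},\qquad
\tilde\pi_k[\varphi^2]\le\Big(1+\frac1n\Big)^{1/2}Q^2\le\sqrt2\,Q^2 .
\]
So $\bar\pi_k[\varphi]$ has standard deviation at most $\frac32Q/\sqrt N$. By the
triangle inequality, $W'=\sum|\bar\pi_k[\varphi]-\tilde\pi_k[\varphi]|$ has $L^2$
norm at most $6LQ\sqrt{\delta/n}$. By Chebyshev's inequality,
$W'\le6LQ/\sqrt n$ with probability at least $1-\delta$, and then
\[
W\le W'+\frac{4LQ}{\sqrt n}\le\frac{10LQ}{\sqrt n}\le\frac\eta2 .
\]

\emph{Step 2: if $W\le1/2$, the log-error is at most $2W$.}
Write $W=W_0+W_g+W_1$, where $W_0$ comes from \eqref{e:test1} and $W_f$ from
\eqref{e:test2}. We use $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. Since
$\sum_kZ_k\pi_k[f^*]=I(f)$,
\begin{equation}\label{e:exactweights}
\Big|\log\frac{\sum_kZ_k\bar\pi_k[f^*]}{I(f)}\Big|\le2W_f,\qquad f\in\{g,1\}.
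\end{equation}
On a tree, the detailed balance equations for $\bar F^0$ can be solved edge by
edge from a root, and the solution is stationary. By uniqueness,
$\bar w_i\bar F_{ij}=\bar w_j\bar F_{ji}$ on every edge. Also
$Z_iF_{ij}=I(\psi_i\psi_j/S)=Z_jF_{ji}$. Hence $a_k=\bar w_k/Z_k$ satisfies
\[
\frac{a_j}{a_i}=\frac{\bar F_{ij}/F_{ij}}{\bar F_{ji}/F_{ji}}
\]
on every edge. Multiplying along paths gives $\max_ka_k\le e^{2W_0}\min_ka_k$.
All terms in the definition of $\bar\pi[g]$ are nonnegative, so replacing
$\bar w_k$ by $Z_k$ changes $\log\bar\pi[g]$ by at most $2W_0$. Now apply
\eqref{e:exactweights}.
\end{proof}

\section{Collective Variable Space}\label{s:cv}

Whenever $z$ is fixed, we abbreviate $r=|u-z|/h$. Since $\cA$ is convex and
$Gh\le1$,
\begin{equation}\label{e:lip}
\mu(u)\le e^{r}\mu(z)\qquad(u,z\in\cA).
\end{equation}
The sum of the windows satisfies
\begin{equation}\label{e:S}
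e^{-d/4}\le S\le3^d\qquad\text{on }\cA .
\end{equation}
The lower bound holds because each point of $\cA$ is within $\sqrt d\,h/2$ of a
center. For the upper bound, extend the sum to all of $h\Z^d$, factor it over
coordinates, and use $\sum_{j\in\Z}e^{-(s-j)^2}\le2\sum_{j\ge0}e^{-j^2}<3$.

Define the \emph{local mass} at $z\in\cA$ by
\[
q(z)=\int_\cA e^{-4r^2}\mu(u)\,du .
\]

\begin{lem}[Window mass and local mass]\label{l:key}
For every $k$ and every $z\in\cA$,
\[
Z_k\,\psi_k(z)^{1/3}\le e^2\,8^d\,q(z).
\]
\end{lem}

\begin{proof}
The triangle inequality and $(a+b)^2\le4(a^2/3+b^2)$ give
$\psi_k(z)^{1/3}\psi_k(u)\le e^{-r^2/4}$. For $u\in\cA$, the point
$u'=z+(u-z)/8$ lies in $\cA$, and $\mu(u)\le e^r\mu(u')$ by \eqref{e:lip}. Since
$r-r^2/4\le2-4(r/8)^2$,
\[
Z_k\,\psi_k(z)^{1/3}
\le\int_\cA e^{-r^2/4}\mu(u)\,du
\le e^2\int_\cA e^{-4|u'-z|^2/h^2}\mu(u')\,du
\le e^2\,8^d\,q(z),
\]
where the last step is the substitution $du=8^d\,du'$.
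\end{proof}

\begin{corollary}[Overlap]\label{c:overlap}
If windows $i$ and $j$ are adjacent, then $F_{ij}\gtrsim1$.
\end{corollary}

\begin{proof}
Pick $z\in\cA$ in the cube of $y_i$. Then $|z-y_i|^2\le dh^2/4$ and
$|z-y_j|^2\le9dh^2/4$. Using $|u-y|^2\le2|u-z|^2+2|z-y|^2$, we get
$\psi_i(u)\psi_j(u)\ge e^{-5d}e^{-4r^2}$. By \eqref{e:S} and Lemma \ref{l:key},
\[
Z_iF_{ij}=\int_\cA\frac{\psi_i\psi_j}S\,d\mu
\gtrsim q(z)\gtrsim Z_i\,\psi_i(z)^{1/3}\ge e^{-d/12}Z_i .\qedhere
\]
\end{proof}

\section{Analysis of the Observables}\label{s:obs}

\begin{proposition}[Fourth moments]\label{p:moment}
Every test pair satisfies $\|\varphi\|_{L^4(\pi_k)}\lesssim M$.
\end{proposition}

The proof rests on the next lemma, the only place where the two kinds of
observable are treated differently.

\begin{lem}\label{l:obs}
For $f\in\{g,1\}$ and $z\in\cA$, we have $f(z)\,q(z)\lesssim M\,I(f)$.
\end{lem}

\begin{proof}
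Suppose first that $f=1$, or that $f=g$ is log-Lipschitz. As $\lambda h\le1$, we
have $f(z)\le e^rf(u)$, and so
\[
f(z)\,q(z)\le\int_\cA e^{r-4r^2}f(u)\mu(u)\,du\le e^{1/16}I(f).
\]
This suffices because $M\ge1$.

Now let $f=\mathbf 1_E$. We may assume $z\in E$. By \eqref{e:lip},
\[
q(z)\le\mu(z)\int_{\R^d}e^{r-4r^2}du
\le\mu(z)\int_{\R^d}e^{1/4-3r^2}du\lesssim h^d\mu(z).
\]
Put $t=\sqrt d\,h/R$, which is less than $1$ because $h\le\rho/\sqrt d$. By
convexity, $E'=z+t(E-z)$ is contained in $E$. It contains a ball of radius
$\sqrt d\,h/\kappa$, and hence a cube of side $2h/\kappa$. For $u\in E'$ we have
$r\le2\sqrt d$. Taylor's theorem at $z$, with $Gh\le1$ and $\ell h^2\le1$, then
gives $\mu(u)\ge e^{-r-r^2/2}\mu(z)\ge e^{-4d}\mu(z)$. Therefore
\[
h^d\mu(z)\lesssim\kappa^d\mu(E')\le\kappa^d\,\pi[g]\le M\,I(g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:moment}]
For the pairs \eqref{e:test1}, use $0\le\psi_j^*\le1$ and Corollary
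\ref{c:overlap}. For the pairs \eqref{e:test2}, the bound \eqref{e:S} and Lemmas
\ref{l:key} and \ref{l:obs} give
\begin{equation}\label{e:fourth}
\pi_k\big[(Z_kf^*)^4\big]
=\int_\cA\frac{Z_k^3\psi_k}{S^4}\,f^4\,d\mu
\lesssim\int_\cA(qf)^3f\,d\mu
\lesssim M^3I(f)^4 .
\end{equation}
Since $M\ge1$, the claim follows.
\end{proof}

\section{Efficient Sampling}\label{s:mix}

\begin{proposition}[Mixing time]\label{p:mix}
For every $k$, we have
$\chi^2(\tilde\pi_k\|\pi_k)\le e^{-T/C}\chi^2(\mu_{k,0}\|\pi_k)$.
\end{proposition}

A probability measure $\nu$ has Poincar\'e constant at most $a$ if
$\Var_\nu f\le a\,\nu[|\nabla f|^2]$ whenever the right side is finite. We use
the following classical facts.
\begin{enumerate}
\item[(P1)] The inequality $\Ent_\nu(f^2)\le2a\,\nu[|\nabla f|^2]$ implies that
the Poincar\'e constant is at most $a$ \cite[Proposition 5.1.3]{BGL}.
\item[(P2)] If $\nu\propto e^{-U}$ on an open convex set and
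$\nabla^2U\succeq a^{-1}I_d$ there, the Poincar\'e constant is at most $a$. This
is the Brascamp--Lieb inequality \cite{BL76}; see also \cite{BL00}.
\item[(P3)] If the Poincar\'e inequality with constant $a$ holds on a core of the
Dirichlet form of a $\nu$-reversible diffusion, then $\chi^2(\cdot\|\nu)$
contracts by a factor $e^{-2T/a}$ in time $T$ \cite[Theorem 4.2.5]{BGL}.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{p:mix}]
Fix $f\in C_c^\infty(\R^D)$ and let $\hat f(z)=\pi_z[f]$. By the coarea formula,
$\hat f$ has a $C^1$ version on the interior of $\cA$. For a test function $\xi$
supported there, $(\partial_\alpha\xi)\circ\theta=v_\alpha\cdot\nabla(\xi\circ\theta)$.
Integration by parts in $\R^D$ gives
\[
\int(\partial_\alpha\xi)(\theta)\,f\,d\pi
=-\int\xi(\theta)\,\big(v_\alpha\cdot\nabla f-f\Phi_\alpha\big)\,d\pi .
\]
That is, $\nabla(\mu\hat f)=\mu\,\pi_z[\Gamma^{-1}J\nabla f-f\Phi]$ almost
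everywhere, or equivalently
\[
\nabla\hat f-\hat f\,b=\pi_z[\Gamma^{-1}J\nabla f]-\Cov_{\pi_z}(f,\Phi),
\qquad b(z):=\nabla A(z)-\pi_z[\Phi].
\]
We have $\|\Gamma^{-1}J\|_{\rm op}\le m_\theta^{-1/2}$. By (P1) on the fiber,
$\Var_{\pi_z}f\le C\pi_z[|\nabla f|^2]$, and
$\Var_{\pi_z}(\omega\cdot\Phi)\le C\Lambda^2$ for every unit vector $\omega$.
Cauchy--Schwarz now yields
\begin{equation}\label{e:grad}
|\nabla\hat f-\hat f\,b|^2
\le\big(m_\theta^{-1/2}+C\Lambda\big)^2\pi_z[|\nabla f|^2]
\le2CH_\theta\,\pi_z[|\nabla f|^2].
\end{equation}

Here $b=0$ almost everywhere; this is the usual mean force identity. To check it,
apply \eqref{e:grad} to cutoffs $0\le f_j\uparrow1$ with $\sup|\nabla f_j|\to0$.
The open set $\bigcup_j\{\hat f_j>0\}$ has full measure in $\cA$, and
\eqref{e:grad} shows that $b$ is locally bounded on it. On this set,
$\nabla\hat f_j-\hat f_jb$ tends to $-b$ as a distribution, and to $0$ by
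\eqref{e:grad}.

The measure $\pi_k$ has the same conditionals $\pi_z$ as $\pi$. Its marginal
$\mu_k\propto\mathbf 1_\cA\psi_k\mu$ has a potential with Hessian at least
$(2h^{-2}-\ell)I_d\succeq2H_\theta I_d$. By the law of total variance, (P1), (P2)
and \eqref{e:grad},
\[
\Var_{\pi_k}f=\int\Var_{\pi_z}f\;\mu_k(dz)+\Var_{\mu_k}\hat f
\le C\pi_k[|\nabla f|^2]+\frac{\mu_k[|\nabla\hat f|^2]}{2H_\theta}
\le2C\,\pi_k[|\nabla f|^2].
\]
Finally, apply (P3) with $a=2C$.
\end{proof}

\section{Proof of Main Theorem}

\begin{proof}[Proof of Theorem \ref{t:main}]
Take $\eta=\min\{\epsilon,1\}/2$. By Proposition \ref{p:moment}, the moment
hypothesis of Proposition \ref{p:error} holds with $1\le Q\lesssim M$. As
$L\le(2K)^d$, the number $n$ in \eqref{e:params} is at least $(20LQ/\eta)^2$ for
a large enough universal $c$. Proposition \ref{p:mix} gives
$\chi^2(\tilde\pi_k\|\pi_k)\le Be^{-T/C}\le1/n$. So Proposition \ref{p:error}
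applies.

By Assumption \ref{a:trunc}, both $I(g)/\pi[g]$ and $I(1)$ lie in
$[e^{-\epsilon/4},1]$. Thus, with probability at least $1-\delta$,
\[
\big|\log\bar\pi[g]-\log\pi[g]\big|
\le\eta+\Big|\log\frac{I(g)/\pi[g]}{I(1)}\Big|
\le\frac\epsilon2+\frac\epsilon4<\epsilon .
\]

It remains to bound $G$. Note that $\ell>0$, since $e^{-A}$ is integrable on
$\R^d$. Let $z\in\cA$ and suppose that $s=|\nabla A(z)|-\ell\diam(\cA)$ is
positive. Let $\omega$ be the unit vector along $\nabla A(z)$. For $u\in\cA$ we
have $\omega\cdot\nabla A(u)\ge s$, and hence
$A(u-s\omega/\ell)\le A(u)-s^2/(2\ell)$. Integrating over $\cA$,
\[
1\ge\mu(\cA-s\omega/\ell)\ge e^{s^2/(2\ell)}\mu(\cA)
\ge e^{s^2/(2\ell)-\epsilon/4}.
\]
Therefore $s\le\sqrt{\ell\epsilon/2}$.
\end{proof}

The following two extensions are not needed for the theorem.

\begin{rem}[Graphs with cycles]\label{r:graph}
The construction in \cite{LSW} keeps all nearest-neighbor edges and appeals to
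O'Cinneide's perturbation bound \cite{OC}. With a larger $c$, Theorem
\ref{t:main} holds for every connected spanning subgraph of the adjacency graph.
There are then at most $(3^d+1)L$ test pairs, and $(Z_k)$ still satisfies
detailed balance for the exact sparse matrix. By the Markov chain tree theorem
\cite{AT}, the stationary weight of $k$ is proportional to the sum, over spanning
trees directed towards $k$, of the product of the entries on the tree. Passing
from $F$ to $\bar F$ multiplies each product by a factor in
$[e^{-2W_0},e^{2W_0}]$. Hence $\max_ka_k\le e^{4W_0}\min_ka_k$ in Step 2 of
Proposition \ref{p:error}, and only the constants change.
\end{rem}

\begin{rem}[Observables that vary along the fibers]\label{r:fiber}
Section 5 of \cite{LSW} also allows $g>0$ to be $L_{\rm fiber}$-log-Lipschitz on
each fiber, with $CL_{\rm fiber}^2\le\gamma_0/2$, provided that
$\hat g(z)=\pi_z[g]$ is $L_g$-log-Lipschitz. Herbst's bound
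\cite[Proposition 5.4.1]{BGL} and Jensen's inequality give
\[
\pi_z[g^4]\le\exp\big(4\pi_z[\log g]+8CL_{\rm fiber}^2\big)
\le e^{4\gamma_0}\hat g(z)^4 .
\]
Since $I(g)=I(\hat g)$, applying \eqref{e:fourth} to $\hat g$ shows that
$\|Z_kg^*/I(g)\|_{L^4(\pi_k)}\lesssim e^{\gamma_0}$. So Theorem \ref{t:main}
holds for these observables with $(\lambda,M)=(L_g,e^{\gamma_0})$.
\end{rem}

\end{document}
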